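# The Exact Price of Diversity: Optimal Generative Curation in Large Action Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In generative curation, an algorithm samples $m$ recommendations from a policy, and a human chooses among them according to a known objective plus an unobserved Gaussian residual. We determine how the known objective should be traded against diversity. For every kernel, policy and selection rule, the expected residual of the selected action is at most $e_m\sqrt D$. Here $e_m$ is the expected maximum of $m$ independent standard normals, and $D$ is the pairwise diversity of the distribution of the *selected* action. The constant is optimal for every $m$. This bounds the curation problem by a concave program. For additive objectives and distance-based kernels, we show that randomized rounding asymptotically attains the bound on product spaces, matroids, and every other action space with small exchanges, and we identify the scale at which this begins to hold. For Hamming kernels on such spaces we obtain an approximation scheme that covers all instances and runs in polynomial time for each fixed $m$. In contrast, Boltzmann sampling and uniform sampling of near-optimal actions can lose almost the entire value of curation, however they are tuned.

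## 1. Introduction

A planner who may present five plans has to decide how much modeled performance to give up so that the five are worth comparing. If she gives up too little, the committee sees five versions of one plan. If she gives up too much, it sees five poor plans. When a plan consists of thousands of assignment or selection decisions, she cannot settle the matter by listing the candidates.

Li and Zhu (2024) formalize this task as *generative curation*. The desirability of an action is a known score $Y$ plus a Gaussian process $U$ representing what the model omits. The planner samples $m$ actions independently from a policy, and the decision maker keeps the best one. Li and Zhu express the value of variety through Gaussian width. They find optimal policies when $Y$ is absent and the kernel is symmetric, of rank one, or a one-dimensional limit. For general problems they propose two simulation-based algorithms without optimality guarantees. Their surrogate objective leaves the trade-off open, because its error bound is as large as the range of average scores that it permits.

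We therefore ask: *What is the exact rate of exchange between modeled performance and diversity, and can a policy that achieves it be computed when the action space is exponentially large?*

The answer begins with a change of viewpoint. Pairwise diversity of the actions that are *shown* does not control the value of a policy. Pairwise diversity of the action that is *chosen* does, through an inequality with an optimal constant. In large action spaces the inequality can be reversed, and the best-of-$m$ problem reduces to a concave program with no Gaussian integrals in it.

We make three contributions.

1. **A sharp mean–diversity principle.** No policy has value above $\sup_\nu\{\mu[\nu]+e_m\sqrt{D[\nu]}\}$, where $\mu$ is average score and $D$ is pairwise diversity. This holds for every objective, kernel and portfolio size (Theorem 1).
2. **A solution of the original curation problem in large action spaces.** Suppose adjacent feasible actions differ in at most $L$ components. Rounding the solution of one concave program captures a fraction $1-4\sqrt{L\log m/q^*}$ of the optimal gain, where $q^*$ is the expected distance between two recommendations. The scale $L\log m$ cannot be improved (Theorem 2).
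3. **Computational guarantees and a separation.** We give an approximation scheme for Hamming kernels that needs no condition on $q^*$ (Theorem 3). We also show that no policy which weights actions by their scores alone has a constant-factor guarantee (Proposition 3).

## 2. Related Work

**Diverse alternatives.** Generating several near-optimal solutions is a long-standing practice (Brill et al. 1982). Our diversity index is the quadratic entropy of Rao (1982). Li and Zhu (2024) report its normalized square root as a descriptive statistic. To our recollection, the first version of their paper also proposed an objective of the form $\mu+e_m\sqrt D$. We claim the theorems about this expression, not the expression itself. Concave relaxations of pairwise diversity appear in Cevallos et al. (2016), and quadratic regularization over marginal polytopes appears in Niculae et al. (2018).

**Portfolios that maximize an expected maximum.** Approximation schemes are known for explicit lists of independent variables (Mehta et al. 2020, Segev and Singla 2020). For combinatorial spaces with Gaussian values, Hunter et al. (2016) develop integer-programming heuristics, and Bergman et al. (2021) treat two solutions. The closest guarantee that we know is the constant-factor approximation of Drygala et al. (2024) for matroids with independent Bernoulli weights. Their noise model differs from ours. Our ratio tends to one, applies to nonlinear kernels, and is measured on the gain over the best single action.

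**Gaussian selection bounds.** The information-theoretic bounds of Russo and Zou (2020) and Jiao et al. (2017) yield Theorem 1 with $\sqrt{2\log m}$ in place of $e_m$. At $m=5$ these constants are $1.79$ and $1.16$, and only the optimal one can identify an optimal policy. Mulgund (2026) proves that the regular simplex is extremal for maxima of unit-variance Gaussians; we use this only in Proposition 2. Gou and Long (2026) allow unequal variances for three deterministic points, also by a reduction to a function of one variable. The fixed-scale expression $\tau e_m-\tau^2/2$ behind our proof is the classical progress rate of evolution strategies (Beyer 2001).

**Dependent rounding.** Our sampler is a form of pipage rounding (Ageev and Sviridenko 2004, Chekuri et al. 2010). We analyze it with a concave estimator, as in Harvey and Olver (2014), which gives an inequality of the type of Finner (1992). Side constraints are handled as in the cube method of Deville and Tillé (2004).

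## 3. A Mean–Diversity Principle for Generative Curation

### 3.1. Problem Setup

An action $a\in\mathcal A$ has desirability $\ell(a)=Y(a)+U(a)$. The score $Y$ is bounded and measurable, and attains its maximum $y^*$ at an action $a_0$.

**Assumption 1 (Gaussian residual).** *$U$ is a jointly measurable, mean-zero Gaussian process with bounded variance.*

Fix $m\ge2$. A policy $\pi$ generates $A_1,\dots,A_m$ independently of one another and of $U$. We study the original objective of Li and Zhu,
$$
V[\pi]=\mathbb E\max_{1\le i\le m}\ell(A_i),\qquad V^*=\sup_\pi V[\pi],
$$
over all policies. We call $V[\pi]-y^*$ the *gain* of $\pi$.

For a distribution $\nu$ on $\mathcal A$, define
$$
\mu[\nu]=\int Y\,d\nu,\qquad 
D[\nu]=\frac12\iint \mathbb E\big(U(a)-U(a')\big)^2\,\nu(da)\,\nu(da').
$$
If $U$ has constant variance $\sigma^2$, then $D=\sigma^2(1-\rho)$, where $\rho$ is the average correlation between two independent draws. Let $Z,Z_1,Z_2,\dots$ be independent standard normals, and put $e_m=\mathbb E\max_{i\le m}Z_i$.

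### 3.2. The Selection Inequality

The quantity $\mu[\pi]+e_m\sqrt{D[\pi]}$ is neither an upper nor a lower bound on $V[\pi]$. It is too small when $U=0$ and $Y$ varies under $\pi$. It is too large when $m=2$ and $\pi$ is uniform on two equally scored actions with distinct residuals. The remedy is to evaluate it at the distribution of the human's choice.

**Theorem 1 (Selection inequality).** *Suppose Assumption 1 holds. Let $A^\star$ be chosen from $A_1,\dots,A_m$ by any measurable rule, which may depend on $U$, and let $\hat\pi$ be its distribution. Then*
$$
\mathbb E\,U(A^\star)\le e_m\sqrt{D[\hat\pi]}. \tag{1}
$$
*For every $m$, the constant $e_m$ is optimal. In particular,*
$$
V^*\le B^*:=\sup_\nu\Big\{\mu[\nu]+e_m\sqrt{D[\nu]}\Big\}. \tag{2}
$$

The proof is in Appendix A. The difficulty is that a policy may mix safe actions with long shots, and the human takes a long shot only when it turns out well. We show that this option never beats the best single level of risk. Since (2) holds for every kernel, it also certifies how far any simulated policy can be from optimal.

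## 4. Optimal Curation in Large Action Spaces

We now consider actions $a=(a^1,\dots,a^d)$ with many components. Let $\mathcal A\subseteq\mathcal S_1\times\dots\times\mathcal S_d$, where each $\mathcal S_j$ is finite.

**Assumption 2 (Component structure).** *The score is additive, $Y(a)=\sum_jY_j(a^j)$, and*
$$
\tfrac12\mathbb E\big(U(a)-U(a')\big)^2=\gamma\big(\Delta(a,a')\big),\qquad \Delta(a,a')=\sum_j\Delta_j(a^j,a'^j).
$$
*Each $\Delta_j$ is a squared Euclidean distance between feature vectors of the options and takes values in $[0,1]$. The function $\gamma$ is continuous, concave and nondecreasing on $[0,\infty)$, with $\gamma(0)=0$.*

The Hamming kernel used by Li and Zhu has $\Delta_j(s,t)=\mathbf 1\{s\ne t\}$ and $\gamma(t)=\sigma^2(1-e^{-t/h})$. Additive residuals have linear $\gamma$. Squared exponential, exponential and Matérn kernels on a grid in $[0,1]^d$ satisfy the assumption with $\Delta_j(s,t)=(s-t)^2$.

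A policy has a vector of marginals $x=(x_1,\dots,x_d)$, whose block $x_j$ is a distribution on $\mathcal S_j$. These vectors form a polytope $P$, whose vertices we identify with the actions. The *exchange size* $L$ is the largest number of components in which two adjacent vertices differ.

| Action space | Exchange size |
|---|---|
| Unconstrained product of options | $1$ |
| Bases or independent sets of a matroid, such as fixed-size selections and spanning trees | at most $2$ |
| Assignments of units to $k$ zones with bounds on zone sizes | at most $k$ |

Extend $Y$ linearly to $P$, and define
$$
q(x)=\sum_j\sum_{s,t}x_j(s)x_j(t)\Delta_j(s,t),\qquad 
f(x)=Y(x)+e_m\sqrt{\gamma(q(x))}. \tag{3}
$$
Thus $q(x)$ is the expected distance between two independent recommendations. It is twice a sum of variances, so it is concave, and hence so is $f$. Let $x^*$ maximize $f$ on $P$, and write $f^*=f(x^*)$ and $q^*=q(x^*)$.

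**Theorem 2 (Optimal generative curation).** *Suppose Assumptions 1 and 2 hold.*

1. ***Upper bound.*** *Every policy satisfies $V[\pi]\le f(\hat x)$, where $\hat x$ is the marginal vector of the most desirable recommendation. Moreover, $V^*\le B^*\le f^*$.*
2. ***Attainment.*** *For every $x\in P$ with $q(x)>0$, the policy $\pi_x$ of Algorithm 1 satisfies*
$$
V[\pi_x]\ge Y(x)+\Big(1-2\sqrt{\tfrac{L\log m}{q(x)}}\Big)e_m\sqrt{\gamma(q(x))}. \tag{4}
$$
*In particular, if $q^*>0$, then*
$$
\Big(1-4\sqrt{\tfrac{L\log m}{q^*}}\Big)(f^*-y^*)\le V[\pi_{x^*}]-y^*\le V^*-y^*\le f^*-y^*. \tag{5}
$$
3. ***Sharpness of the scale.*** *For all positive integers $L$ and $n$, there is an instance with exchange size $L$ and $q^*=nL/2$ in which*
$$
V^*-y^*\le \frac{2}{e_m}\sqrt{\frac{q^*}{\pi L}}\;(f^*-y^*).
$$

The proof is in Appendix B. When $q^*/(L\log m)\to\infty$, program (3) gives both the optimal gain and an optimal policy, up to a factor tending to one. Because $e_m^2\sim2\log m$, Statement 3 shows that the value formula can fail by an unbounded factor when $q^*/(L\log m)\to0$. No limit in $m$ is needed, so the theorem applies to portfolios of two or five plans.

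### 4.1. Theoretical Properties

**Proposition 1 (Structure of the solution).** *Under Assumptions 1 and 2, the following hold.*

1. *The score given up is at most half of the diversity term: $y^*-Y(x^*)\le\frac12e_m\sqrt{\gamma(q^*)}$.*
2. *If $\gamma$ is positive and differentiable at $q^*$, then $x^*$ maximizes the quadratic $Y+\lambda q$ on $P$, where $\lambda=e_m\gamma'(q^*)/(2\sqrt{\gamma(q^*)})$.*
3. *Suppose in addition that $\lambda>0$, the components are binary, $\Delta$ is Hamming distance, and $Y(a)=v\cdot a$. Regard $P$ as a subset of $[0,1]^d$. Then $x^*$ is the Euclidean projection of $\frac12\mathbf 1+v/(4\lambda)$ onto $P$, and every policy satisfies*
$$
V[\pi]\le f^*-2\lambda\|\hat x-x^*\|^2 .
$$

Once the distance $\Delta$ is fixed, the shape of the kernel, its scale and the portfolio size all act through the single number $\lambda$. On an unconstrained cube, the policy includes each item independently with a probability that is linear in its score and clipped to $[0,1]$. Clear-cut decisions are never randomized.

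The next result compares independent sampling with a list whose members are designed jointly.

**Proposition 2 (Comparison with coordinated lists).** *Under Assumption 1, every list $a_1,\dots,a_m$ satisfies*
$$
B^*-y^*\ge\theta_m\Big(\mathbb E\max_i\ell(a_i)-y^*\Big),\qquad 
\theta_m=\frac{(m-1)e_m^2}{m\,\mathbb E(\max_{i\le m}Z_i)^2-1}.
$$

Here $\theta_{20}\approx0.89$ and $\theta_m=1-O(1/\log^2m)$. In the regime of Theorem 2, the rounding policy therefore secures asymptotically at least this fraction of the gain of the best list. Both propositions are proved in Appendix C.

## 5. Implementation of Optimal Curation

We assume access to a solver that maximizes any additive score over $\mathcal A$. Such a solver supports concave maximization over $P$ and the computation of faces and edges in polynomial time (Grötschel et al. 1988). We treat these operations, real arithmetic and Gaussian sampling as exact.

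### 5.1. Rounding Approach

> **Algorithm 1: Sampling from $\pi_x$**
>
> **Input:** A marginal vector $x\in P$.
>
> While $x$ is not a vertex:
> 1. Find the smallest face $F$ of $P$ containing $x$, and any edge of $F$.
> 2. Let $[x^-,x^+]$ be the intersection of $F$ with the line through $x$ parallel to that edge.
> 3. Replace $x$ by $x^-$ or $x^+$, with the probabilities that preserve its mean.
>
> **Output:** The action $x$.

Each step lowers the dimension of $F$, so a recommendation takes polynomial time. The same method accommodates budgets and load balancing. Let $P_0$ be the marginal polytope of the full product space, and let $W$ be a matrix with $k$ rows.

**Corollary 1 (Budgets and workloads).** *Keep the assumptions on $U$, and consider either of the following problems.*

*(a) Knapsack: $\mathcal A=\{a\in\{0,1\}^d:Wa\le w\}$ with $W\ge0$ and additive $Y$. Maximize $f$ over the linear relaxation.*

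*(b) Load balancing: $\mathcal A$ is the full product and $Y(x)$ is a continuous concave function of $Wx$. Maximize $f$ over $P_0$.*

*Let $\Lambda$ bound the change in $Y$ when one block of a point of $P_0$ is altered. Then $V^*\le f^*$. If $q^*>0$, a policy that can be sampled in polynomial time has value at least*
$$
f^*-\Big(2\sqrt{\tfrac{(k+1)\log m}{q^*}}+\tfrac{2k}{q^*}\Big)e_m\sqrt{\gamma(q^*)}-k\Lambda .
$$

The proof is in Appendix D.

### 5.2. An Approximation Scheme for All Instances

When $q^*$ is small, (5) gives no useful lower bound. In that case either a more dispersed point of $P$ is almost as good, or distant actions cost too much to matter. Let $N=\sum_j|\mathcal S_j|$.

**Theorem 3 (Approximation scheme).** *Suppose Assumptions 1 and 2 hold and $\Delta$ is Hamming distance. For every $\varepsilon\in(0,1/2]$, a randomized algorithm returns a policy whose expected gain is at least*
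$$
(1-\varepsilon)(V^*-y^*)-\varepsilon\sqrt{\gamma(1)} .
$$
*Its running time is $N^{O(L\varepsilon^{-3}\log(L/\varepsilon)\log m)}$ times a polynomial in the input size.*

The proof is in Appendix E. The additive term is an $\varepsilon$ fraction of the residual scale of changing one component. For fixed $L$ and $\varepsilon$, the time is polynomial for each portfolio size and quasi-polynomial in general.

## 6. Comparison with Score-Based Sampling

Call a policy *score-based* if $\pi(a)$ depends on $a$ only through $Y(a)$. This class contains Boltzmann sampling at every temperature and uniform sampling from every set $\{a:Y(a)\ge y^*-t\}$.

**Proposition 3 (Failure of score-based policies).** *For every $m\ge2$ and $\varepsilon>0$, there is an instance on a binary cube, with additive score, Hamming distance and linear $\gamma$, in which every score-based policy has gain at most $\varepsilon(V^*-y^*)$.*

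The proof is in Appendix F. A score-based policy is drawn toward the deviations that are most numerous, whereas the planner needs those that buy the most distance per unit of score.

## 7. Discussion

In large action spaces with small exchanges, the decision-relevant notion of diversity is pairwise, and one unit of $\sqrt D$ is worth $e_m$ units of modeled performance. An asymptotically optimal policy needs one concave program and a rounding routine.

The upper bound is general, but our attainment results have limits. They do not cover contiguity constraints in districting, and they are weak for routing and matching problems with long exchanges. The explicit error in (5) is uninformative for small instances, such as a ten-item knapsack. Theorem 3 is a complexity result whose exponent is too large for direct use. Whether its dependence on $m$ can be made polynomial remains open.

## Appendix A. Proof of Theorem 1

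Write $b=e_m$. For $\tau\ge0$, let $F_\tau$ be the distribution function of $X_\tau=\tau Z-\tau^2/2$.

**Lemma 1.** *The function*
$$
h(\tau)=\int_{\mathbb R}F_b(t)^{m-1}\big(1-F_\tau(t)\big)\,dt
$$
*attains its maximum over $[0,\infty)$ at $\tau=b$.*

*Proof.* Put $n=m-1$ and $c=b/2$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and set
$$
R=\phi/\Phi,\qquad \delta(z)=z+R(z),\qquad\text{so that } R'=-R\delta .
$$
The function $R$ is convex and strictly decreasing from $\infty$ to $0$, while $\delta$ is positive and increasing (Sampford 1953).

*Step 1: the derivative.* Let $G(t)=F_b(t)^n=\Phi(c+t/b)^n$. Then $h(\tau)=\mathbb E\int_{-\infty}^{X_\tau}G(t)\,dt$, which is continuous on $[0,\infty)$. For $\tau>0$, Gaussian integration by parts gives
$$
h'(\tau)=\mathbb E\big[(Z-\tau)G(X_\tau)\big]=\tau\,\mathbb E\big[G'(X_\tau)-G(X_\tau)\big]. \tag{6}
$$
Since $G(X_b)=\Phi(Z)^n$, we have $h'(b)=(e_m-b)/m=0$. We show that $h'>0$ on $(0,b)$ and $h'<0$ on $(b,\infty)$.

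*Step 2: the case $m=2$.* Here $b=1/\sqrt\pi$. Put $\omega=\sqrt{\tau^2+b^2}$ and $\zeta=b^2/\omega-\omega/2$. Then $\mathbb EG(X_\tau)=\Phi(\zeta)$ and $\mathbb EG'(X_\tau)=\phi(\zeta)/\omega$. Thus $h'$ has the sign of $R(\zeta)-\omega$.

At a zero of this expression, $\delta(\zeta)=\zeta+\omega=b^2/\omega+\omega/2$, and
$$
\frac{d}{d\omega}\big(R(\zeta)-\omega\big)=\omega\,\delta(\zeta)\Big(\frac{b^2}{\omega^2}+\frac12\Big)-1=\delta(\zeta)^2-1 .
$$
If $\zeta\le0$, then $\delta(\zeta)\le\delta(0)=\sqrt{2/\pi}<1$. If $\zeta>0$, then $b<\omega<\sqrt2\,b$, so $\delta(\zeta)\le3b/2<1$. Every zero is therefore a strict crossing from positive to negative. Hence $\tau=b$ is the only zero, and the signs are as claimed.

Assume from now on that $m\ge3$.

*Step 3: we have $nR(c)>b$.* For $m=3$, we have $c=3/(4\sqrt\pi)<0.43$. Convexity gives $R(c)\ge\sqrt{2/\pi}-2c/\pi>0.52>c$, as required.

For $m\ge4$, let $u=\Phi^{-1}(1-1/m)$. Then
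$$
b\le u+m\,\mathbb E(Z-u)_+=m\phi(u)=nR(u)=u+\delta(-u).
$$
The upper quartile $u_4=0.674\ldots$ satisfies $\delta(-u_4)=4\phi(u_4)-u_4<0.6$. Since $u\ge u_4$, it follows that $\delta(-u)<u$, so $c<u$. Therefore $nR(c)>nR(u)\ge b$.

*Step 4: folding the integral.* Let $R_0=b/n$. By Step 3, there is $y_0>0$ with $R(c+y_0)=R_0$. Define
$$
K(z)=\Phi(z)^n\big(R(z)-R_0\big),
$$
which is positive for $z<c+y_0$ and negative for $z>c+y_0$.

At $t=by$ we have $G'(t)-G(t)=K(c+y)/R_0$. The density of $X_\tau$ there is proportional to $\exp(-b^2y^2/(2\tau^2)-cy)$. By (6), $h'(\tau)$ has the sign of
$$
I(\tau)=\int_0^\infty e^{-b^2y^2/(2\tau^2)}J(y)\,dy,\qquad 
J(y)=e^{-cy}K(c+y)+e^{cy}K(c-y).
$$

*Step 5: $J$ changes sign at most once.* We have $J>0$ on $[0,y_0]$. For $y>y_0$, it has the sign of $Q(y)-1$, where
$$
Q(y)=\frac{e^{by}K(c-y)}{-K(c+y)} .
$$
Write $R_\pm=R(c\pm y)$ and $\delta_\pm=\delta(c\pm y)$. Then
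$$
(\log Q)'=b-n(R_-+R_+)+\frac{\delta_-R_-}{R_--R_0}-\frac{\delta_+R_+}{R_0-R_+}. \tag{7}
$$
Because $(\log R)'=-\delta$ and $\delta$ is increasing,
$$
\log\frac{R_-}{R_0}\ge\delta_-(y+y_0)\ge\delta_-y,\qquad 
\log\frac{R_0}{R_+}\le\delta_+(y-y_0)\le\delta_+y .
$$
The last two terms of (7) together are therefore at most
$$
\frac{\delta_-}{1-e^{-\delta_-y}}-\frac{\delta_+}{e^{\delta_+y}-1}
=\frac{\delta_-+\delta_+}{2}+\frac12\Big(\delta_-\coth\frac{\delta_-y}{2}-\delta_+\coth\frac{\delta_+y}{2}\Big).
$$
The term in parentheses is nonpositive, since $t\coth t$ increases on $(0,\infty)$ and $\delta_-\le\delta_+$.

Also $\delta_-+\delta_+=b+R_-+R_+$. Convexity and Step 3 give $R_-+R_+\ge2R(c)>2b/n$. Hence
$$
(\log Q)'\le\frac{3b}2-\Big(n-\frac12\Big)(R_-+R_+)<b\Big(\frac1n-\frac12\Big)\le0 .
$$
So $Q$ is strictly decreasing.

*Step 6: conclusion.* We finish with the usual variation-diminishing argument (Karlin 1968). Since $I(b)=0$, the function $J$ does change sign, from positive to negative, at some point $y_1$. Let $w_\tau(y)=\exp\{-y^2(b^2/\tau^2-1)/2\}$. Subtracting $w_\tau(y_1)I(b)=0$ gives
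$$
I(\tau)=\int_0^\infty\big(w_\tau(y)-w_\tau(y_1)\big)e^{-y^2/2}J(y)\,dy .
$$
For $\tau<b$, the weight $w_\tau$ is strictly decreasing, so $I(\tau)>0$. For $\tau>b$, it is strictly increasing, so $I(\tau)<0$. $\square$

*Proof of Theorem 1.* Let $\bar U=\int U\,d\hat\pi$ and $s(a)^2=\operatorname{Var}(U(a)-\bar U)$. The measure $\hat\pi$ is deterministic. Hence $\bar U$ has mean zero, each $U(a)-\bar U$ is a centered Gaussian, and
$$
\mathbb E\,s(A^\star)^2=\int s^2\,d\hat\pi=D[\hat\pi].
$$
Fix $\theta>0$ and define
$$
X(a)=\theta\big(U(a)-\bar U\big)-\tfrac12\theta^2s(a)^2 .
$$
The distribution function of $X(a)$ is $F_{\theta s(a)}$.

Given $U$, the variables $X(A_i)$ are independent with common distribution function $H(t)=\pi\{a:X(a)\le t\}$. Convexity of the $m$th power gives
$$
H^m\ge F_b^m+mF_b^{m-1}(H-F_b).
$$
The distribution $F_b^m$ has mean $be_m-b^2/2=e_m^2/2$, and $\mathbb EH=\int F_{\theta s(a)}\,\pi(da)$. By Lemma 1,
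$$
\mathbb E\max_iX(A_i)-\frac{e_m^2}{2}
=\int\big(F_b^m-\mathbb EH^m\big)\,dt
\le m\int\big(h(\theta s(a))-h(b)\big)\,\pi(da)\le0 .
$$
Since $X(A^\star)\le\max_iX(A_i)$, we obtain
$$
\mathbb E\,U(A^\star)\le\frac{\theta D[\hat\pi]}2+\frac{e_m^2}{2\theta}.
$$
Taking the infimum over $\theta$ proves (1). For the most desirable recommendation, $V[\pi]=\mu[\hat\pi]+\mathbb EU(A^\star)$, which gives (2).

For optimality, take $M$ actions with independent standard normal residuals, sample uniformly, and select the largest residual. Then $D[\hat\pi]\le1$, while $\mathbb EU(A^\star)\to e_m$ as $M\to\infty$. $\square$

## Appendix B. Proof of Theorem 2

**Lemma 2.** *Consider a martingale in $P_0$ that starts at $x$, changes at most $L$ blocks in each step, and reaches a vertex $A$ in a bounded number of steps. The blocks that may change are determined before each step. Let $A_1,\dots,A_m$ be independent copies of $A$, and put $T=\min_{i<i'}\Delta(A_i,A_{i'})$. Then*
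$$
\mathbb E\big(q(x)-T\big)_+\le2\sqrt{L\,q(x)\log m}.
$$

*Proof.* For positive functions $g_j$ on $\mathcal S_j$, let
$$
\Psi(x)=\prod_j\Big(\sum_sx_j(s)g_j(s)\Big)^{1/L}.
$$
When at most $L$ blocks vary, $\Psi$ is a constant multiple of a geometric mean of positive affine functions, and so is concave. Applying Jensen's inequality at each step gives
$$
\mathbb E\prod_jg_j(A^j)^{1/L}\le\Psi(x). \tag{8}
$$
Fix $\theta>0$ and write $q=q(x)$. Apply (8) to $A_1$ with $A_2$ held fixed, and then to $A_2$:
$$
\mathbb E\,e^{-\theta\Delta(A_1,A_2)}
\le\prod_j\Big(\sum_{s,t}x_j(s)x_j(t)e^{-L\theta\Delta_j(s,t)}\Big)^{1/L}
\le\exp\Big(-\theta q+\frac{L\theta^2q}{2}\Big).
$$
The second inequality uses $e^{-u}\le1-u+u^2/2$ for $u\ge0$, then $\Delta_j^2\le\Delta_j$, and then $1+u\le e^u$.

The variable $(q-T)_+$ is the maximum of zero and $\binom m2$ variables distributed as $q-\Delta(A_1,A_2)$. Hence
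$$
\mathbb E(q-T)_+\le\frac1\theta\log\Big(1+\binom m2e^{L\theta^2q/2}\Big)\le\frac{2\log m}{\theta}+\frac{L\theta q}{2}.
$$
Taking the infimum over $\theta$ completes the proof. $\square$

*Proof of Statement 1.* If $\nu$ has marginals $x$, then $\mu[\nu]=Y(x)$. Concavity of $\gamma$ gives $D[\nu]\le\gamma(q(x))$. The statement now follows from Theorem 1.

*Proof of Statement 2.* We use the Sudakov–Fernique inequality in the following form (see Chatterjee 2005). If Gaussian vectors $\xi$ and $\eta$ have the same means and $\operatorname{Var}(\xi_i-\xi_{i'})\ge\operatorname{Var}(\eta_i-\eta_{i'})$ for all $i,i'$, then $\mathbb E\max_i\xi_i\ge\mathbb E\max_i\eta_i$.

Condition on the portfolio, and let $T$ be its smallest pairwise distance. For $i\ne i'$, the difference $U(A_i)-U(A_{i'})$ has variance at least $2\gamma(T)$. Therefore
$$
\mathbb E_U\max_i\ell(A_i)
\ge\mathbb E_Z\max_i\big\{Y(A_i)+\sqrt{\gamma(T)}\,Z_i\big\}
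\ge\frac1m\sum_iY(A_i)+e_m\sqrt{\gamma(T)} .
$$
The last step selects the index with the largest $Z_i$.

The function $\sqrt\gamma$ is concave, nondecreasing and zero at zero. So for every $q>0$,
$$
\sqrt{\gamma(T)}\ge\Big(1-\frac{(q-T)_+}{q}\Big)\sqrt{\gamma(q)} .
$$
Thus every policy satisfies
$$
V[\pi]\ge\mu[\pi]+\Big(1-\frac{\mathbb E(q-T)_+}{q}\Big)e_m\sqrt{\gamma(q)}. \tag{9}
$$
An edge of a face of $P$ is an edge of $P$, so Algorithm 1 meets the conditions of Lemma 2. It also has $\mu[\pi_x]=Y(x)$. Taking $q=q(x)$ in (9) proves (4).

Next put $S(x)=e_m\sqrt{\gamma(q(x))}$ and $C(x)=y^*-Y(x)$. Concavity of $q$ and $\gamma$ gives, for $\theta\in[0,1]$,
$$
f^*-y^*\ge f\big((1-\theta)a_0+\theta x\big)-y^*\ge\sqrt\theta\,S(x)-\theta\,C(x). \tag{10}
$$
At $x=x^*$, equality holds for $\theta=1$. The left derivative of the last expression at $\theta=1$ is therefore nonnegative. This yields
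$$
C(x^*)\le\tfrac12S(x^*),\qquad\text{and hence}\qquad S(x^*)\le2(f^*-y^*). \tag{11}
$$
Combining (4), (11) and Statement 1 proves (5).

*Proof of Statement 3.* Take $nL$ binary components in $n$ groups of size $L$, and require the components in each group to agree. The polytope is an $n$-dimensional cube with exchange size $L$. Let $Y=0$ and $U(a)=\sqrt2\sum_jZ_ja^j$, so that $\Delta$ is Hamming distance and $\gamma(t)=t$.

Then $q^*=nL/2$ and $f^*=e_m\sqrt{nL/2}$. On the other hand, $V^*\le\mathbb E\max_aU(a)=n\sqrt{L/\pi}$. The ratio of these two quantities is the stated factor. $\square$

## Appendix C. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Statement 1 is (11).

For Statement 2, the concave functions $f$ and $g=Y+\lambda q$ have the same gradient at $x^*$. The first-order optimality condition for $f$ on $P$ is therefore also that for $g$.

In the setting of Statement 3, $q(x)=d/2-2\|x-\frac12\mathbf 1\|^2$. Completing the square in $g$ gives the projection formula. First-order optimality gives $g(x)\le g(x^*)-2\lambda\|x-x^*\|^2$ on $P$. The tangent bound for $\sqrt\gamma$ at $q^*$ gives $f(x)-f^*\le g(x)-g(x^*)$. Now use $V[\pi]\le f(\hat x)$. $\square$

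*Proof of Proposition 2.* Mulgund (2026, Theorem 1.1) proves that the maximum of any $m$ jointly Gaussian, centered, unit-variance variables is stochastically dominated by
$$
\Xi=\sqrt{\tfrac m{m-1}}\;\max_i(Z_i-\bar Z),\qquad \bar Z=\tfrac1m\textstyle\sum_iZ_i .
$$
Since $\bar Z$ is independent of $\Xi$,
$$
\mathbb E\,\Xi^2=\frac{m\,\mathbb E(\max_iZ_i)^2-1}{m-1}=\frac{e_m^2}{\theta_m}.
$$
Let $A^\star$ be the best action in the list and $\hat\pi$ its distribution. Define $\bar U$ and $s$ as in Appendix A. Write $U(a_i)-\bar U=s(a_i)\xi_i$ with jointly Gaussian standard normals $\xi_i$. By Cauchy–Schwarz,
$$
\mathbb E\,U(A^\star)\le\mathbb E\big[s(A^\star)(\max_i\xi_i)_+\big]\le e_m\sqrt{D[\hat\pi]/\theta_m}.
$$
We have $\theta_m<1$, because $\mathbb E\Xi>e_m$. Put $\nu=\theta_m\hat\pi+(1-\theta_m)\delta_{a_0}$, where $\delta_{a_0}$ is the point mass at $a_0$. The functional $D$ is a variance, so it is concave and nonnegative, and $D[\nu]\ge\theta_mD[\hat\pi]$. Hence
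$$
B^*-y^*\ge\theta_m\Big(\mu[\hat\pi]-y^*+e_m\sqrt{D[\hat\pi]/\theta_m}\Big)\ge\theta_m\Big(\mathbb E\max_i\ell(a_i)-y^*\Big).
$$
The stated order of $1-\theta_m$ follows from $\operatorname{Var}(\max_iZ_i)=O(1/\log m)$ and $e_m^2\sim2\log m$. $\square$

## Appendix D. Proof of Corollary 1

The marginals $x$ of any distribution $\nu$ on $\mathcal A$ lie in the set over which $f$ is maximized. Jensen's inequality gives $\mu[\nu]\le Y(x)$ and $D[\nu]\le\gamma(q(x))$. Theorem 1 then gives $V^*\le f^*$.

Run Algorithm 1 on the slice $\{x\in P_0:Wx=Wx^*\}$, starting from $x^*$. An $i$-dimensional face of the slice lies in a face of $P_0$ of dimension at most $i+k$. On that face, all but at most $i+k$ blocks are fixed point masses. Each step therefore changes at most $k+1$ blocks, and the final point $z$ has at most $k$ undecided blocks.

Sample the undecided blocks independently to obtain a vertex $\tilde A$ of $P_0$. Lemma 2 applies to $\tilde A$ with $L=k+1$. In case (b), output $A=\tilde A$. In case (a), set the undecided components to zero instead, which is feasible because $W\ge0$.

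In both cases $\mathbb EY(z)=Y(x^*)$ and $Y(A)\ge Y(z)-k\Lambda$. Moreover, $A$ and $\tilde A$ differ in at most $k$ components, so pairwise distances decrease by at most $2k$. Inequality (9), whose proof does not use additivity of $Y$, gives the result. $\square$

## Appendix E. Proof of Theorem 3

Normalize $y^*=0$ and put $u=\sqrt{\gamma(1)}$. If $u=0$, then $\gamma=0$ and always recommending $a_0$ is optimal, so assume $u>0$. We prove the guarantee with $5\varepsilon$ in place of $\varepsilon$, for $\varepsilon\le1/10$. Rescaling gives the theorem.

Let $q_0=4L\varepsilon^{-2}\log m$. Compute $f^*$ and
$$
f'=\max\{f(x):x\in P,\ q(x)\ge q_0\},
$$
with $f'=-\infty$ if the set is empty. The set is convex because $q$ is concave.

*Case 1: $f'\ge(1-\varepsilon)f^*$.* Let $x'$ attain $f'$. Since $f(x')\ge0$, we have $C(x')\le S(x')$. Inequality (10) with $\theta=1/4$ gives $S(x')\le4f^*$. By (4),
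$$
V[\pi_{x'}]\ge f'-\varepsilon S(x')\ge(1-5\varepsilon)f^*\ge(1-5\varepsilon)V^* .
$$
Return $\pi_{x'}$.

*Case 2: $f'<(1-\varepsilon)f^*$.* Put $q_1=q_0/\varepsilon$. If $q(x)\ge q_1$, then $(1-\varepsilon)x^*+\varepsilon x$ is feasible in the definition of $f'$. Concavity gives $(1-\varepsilon)f^*+\varepsilon f(x)\le f'$. Thus
$$
q(x)\ge q_1\quad\Longrightarrow\quad f(x)<0. \tag{12}
$$
We first show that distant actions can be discarded. Let $a$ be at Hamming distance $tq_1$ from $a_0$, where $t\ge2$. The point $x=a_0+(a-a_0)/t$ has $q(x)=2(1-1/t)q_1\ge q_1$. By (12),
$$
Y(a)<-t\,e_m\sqrt{\gamma(q_1)} .
$$
The variance of $U(a)-U(a_0)$ is at most $2t\gamma(q_1)$, and $\gamma(q_1)\le q_1u^2$. For $y\le0$, the quantity $\mathbb E(y+sZ)_+$ increases in $y$ and $s$ and is at most $s\phi(y/s)$. Therefore
$$
\mathbb E\big(\ell(a)-\ell(a_0)\big)_+\le u\sqrt{tq_1}\,e^{-e_m^2t/4}.
$$
The ratio $e_m^2/\log m$ is bounded below by a positive absolute constant. So the right side is at most $\varepsilon u/m$ for all $t\ge t_0=C_0\log(L/\varepsilon)$, where $C_0$ is a sufficiently large absolute constant. Set $r=t_0q_1$.

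Next let $a$ be within distance $r$ of $a_0$, with $Y(a)\le-mru/\varepsilon$. The inequality $(w-y)_+\le w^2/(4y)$ for $y>0$ gives
$$
\mathbb E\big(\ell(a)-\ell(a_0)\big)_+\le\frac{2ru^2}{4|Y(a)|}\le\frac{\varepsilon u}{m}.
$$
Let $\mathcal A'$ consist of the actions within distance $r$ of $a_0$ that have $Y(a)>-mru/\varepsilon$. In any policy, replace each draw outside $\mathcal A'$ by $a_0$. The best desirability falls by at most the sum of $(\ell(A_i)-\ell(a_0))_+$ over the replaced draws. Hence some policy on $\mathcal A'$ has value at least $V^*-\varepsilon u$.

There are at most $(N+1)^r$ candidates for $\mathcal A'$. Feasibility of each is tested by asking the solver to maximize agreement with it.

Finally, $V$ is concave on the simplex of policies on $\mathcal A'$, as Li and Zhu observe. Indeed, given $U$, the probability that the maximum exceeds a level $y$ is $1-\pi\{\ell\le y\}^m$. An unbiased gradient estimate has coordinates
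$$
m\big(\max\{\ell(a),\ell(A_2),\dots,\ell(A_m)\}-\ell(a_0)\big),\qquad a\in\mathcal A'.
$$
Its expected squared norm is at most $M^2$, where $M/u$ is polynomial in $|\mathcal A'|$, $m$, $r$ and $1/\varepsilon$.

Projected stochastic gradient ascent on a simplex, with averaging, has expected error $O(M/\sqrt I)$ after $I$ steps (Nemirovski et al. 2009). It therefore reaches error $\varepsilon u$ in $N^{O(r)}$ steps. The resulting policy has expected value at least $V^*-2\varepsilon u$. Since $r=O(L\varepsilon^{-3}\log(L/\varepsilon)\log m)$, the theorem follows. $\square$

## Appendix F. Proof of Proposition 3

Take $n$ cheap components of cost $1$ and $M$ expensive components of integer cost $K$. Let $c(a)$ and $k(a)$ count the cheap and expensive components that equal one, so that $Y(a)=-c(a)-Kk(a)$ and $y^*=0$. Let $\gamma(t)=2nt/e_m^2$. Then $f(x)=Y(x)+\sqrt{2n\,q(x)}$.

Apply (4) with probability $1/2$ on the cheap components and $0$ on the others. For large $n$, this gives
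$$
V^*\ge n/2-2\sqrt{2n\log m}\ge n/3 .
$$
Call $a$ *exceptional* if $c(a)\ge K$ and $k(a)\le n$. Given such an action, switch off its first $K$ active cheap components and switch on any inactive expensive one. This produces at least $M-n$ actions with the same score. Each action arises in this way from at most $2^n(n+1)$ exceptional actions. Every score-based policy therefore assigns the exceptional actions total probability at most
$$
\frac{2^n(n+1)}{M-n}\le\frac1{mn},
$$
provided $M$ is large enough.

The selected action is thus exceptional with probability at most $1/n$. Every other action satisfies $c(a)\le K+k(a)$. Writing $\bar k=\mathbb E\,k(A^\star)$, we obtain $\mathbb E\,c(A^\star)\le K+\bar k+1$, and so $q(\hat x)\le2(K+1+2\bar k)$. By Theorem 2,
$$
V[\pi]\le-K\bar k+2\sqrt{2n\bar k}+2\sqrt{n(K+1)}\le\frac{2n}{K}+2\sqrt{n(K+1)} .
$$
Hence $V[\pi]/V^*\le6/K+6\sqrt{(K+1)/n}$. Choosing $K$, then $n$, and then $M$ sufficiently large completes the proof. $\square$
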